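# The price of conditional inference after variant screening in *cis*-Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instruments for *cis*-Mendelian randomization are often screened by their association with the exposure. One remedy for the resulting winner's curse is to require that tests be valid conditional on the selected set. Patel, Gill, Newcombe and Burgess take this approach after screening a few genetic factors. We determine how far it extends to screening the $p$ variants themselves, for normal two-sample summary data with known correlations, proportional standard errors and a fixed threshold.

First, consider an approximate factor model with non-degenerate loadings, in which the factors carry a signal of fixed strength. As $p\to\infty$, a conditionally valid test of any value with the same sign as the true effect has power at most its level, plus a term exponentially small in the instrument strength.

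Secondly, let $\mu$ be the concentration parameter, and let the eigenvalues of the correlation matrix be at least $\psi\in(0,1/2]$. The minimax distance at which a non-zero null value can be rejected has order $\mu^{-1}\{\mu+p^2/(1+p\sqrt\psi)\}^{1/2}$, whenever this quantity is small. The lower bound holds in a two-factor model where factor-based tests achieve $\mu^{-1/2}$. The upper bound is attained by an explicit randomized test that is valid in finite samples at any instrument strength.

**Keywords:** *cis*-Mendelian randomization, selective inference, weak instruments, minimax lower bounds

## 1 Introduction

In Mendelian randomization (MR), genetic variants serve as instrumental variables for the effect of an exposure on an outcome. Studies of drug targets draw their variants from one gene region (*cis*-MR). Such a region can contain thousands of correlated variants, most of whose variation is captured by a few factors.

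A common way to choose instruments is to keep the variants whose association with the exposure passes a significance threshold. This uses the data twice and creates a winner's curse. Patel et al. (2020) instead reduce the variants to $r$ factors and screen the factors. They then seek to control the selective type I error of Fithian et al. (2014), which is the rejection probability under the null given the selected set. Their Theorem 3 gives an approximate test when $r$ is fixed and the selected factors are strong instruments.

It is natural to ask whether the same guarantee can be given to an analyst who screens variants. Validity is not the obstacle, since one can condition on the selected set and on the sufficient statistic of Moreira (2003). The question is how much power remains. One might expect the answer to depend on the number of factors, as it does without screening.

In this paper, we show that it depends on the number of variants. Throughout, the summary data are normal with known correlations and proportional standard errors, and the threshold is fixed. Theorem 1 concerns approximate factor models with non-degenerate loadings and a signal of fixed strength in the factor space. As $p\to\infty$, a selectively valid test can still detect that there is an effect, but it has almost no power concerning the size of the effect. Adding independent noise before screening does not change this.

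Theorems 2 and 3 give the worst-case price for finite $p$, up to constants. Suppose the null value is non-zero, and the smallest eigenvalue of the correlation matrix is at least $\psi\in(0,1/2]$. Then arbitrarily close alternatives can be detected, uniformly over the model, if and only if the concentration parameter $\mu$ satisfies
$$\mu\big/\min\{p,\;p^{1/2}\psi^{-1/4}\}\to\infty .$$
The condition is necessary even when the signal lies in two known factors. The test in Theorem 3 also applies after screening factors. There it needs neither strong instruments for validity nor a fixed $r$, and it detects nearby alternatives at the same rate as the usual Lagrange multiplier (LM) test.

Several earlier works construct selective tests. Lee and Taylor (2014) treat marginal screening in regression, and Bi et al. (2020) treat weak instruments after a first-stage $F$-test. Ma et al. (2023) remove the winner's curse in MR by randomizing the screen. On the cost of conditioning, Fithian et al. (2014) introduce leftover Fisher information, which McGough et al. (2025) study for $F$-screening. Kivaranovic and Leeb (2021) show that polyhedral intervals can have infinite expected length. The closest work in spirit is the recent preprint *Poisson geometry of selective inference in proportional dimensions*, which bounds power and interval length after variable selection in regression. We are not aware of an earlier minimax rate over all selectively valid tests with correlated instruments. Without selection, the familiar threshold for $p$ weak instruments is $\mu/\sqrt p\to\infty$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

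We write $[p]=\{1,\dots,p\}$, $z_+=\max(z,0)$, and $\Vert\cdot\Vert$ for the Euclidean norm. A standard normal variable is denoted by $N$, and its density by $\varphi$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semi-definite. All proofs are in the Supplementary Material.

## 2 Summary data and instrument screening

### 2.1 Two-sample summary data

Let $x_j$ and $y_j$ be the $z$-scores for the marginal associations of variant $j$ with the exposure and the outcome.

**Assumption 1** (summary data). *The vectors $x\sim N(b,\rho)$ and $y\sim N(\theta b,\rho)$ are independent. The $p\times p$ correlation matrix $\rho$ is known and positive definite, while $b\in\mathbb R^p$ and $\theta\in\mathbb R$ are unknown.*

This is the model of Patel et al. (2020) when the ratio of exposure to outcome standard errors is the same for all variants. The parameter $\theta$ is the causal effect multiplied by that ratio. Instrument strength is measured by the concentration parameter $\mu=b'\rho^{-1}b$.

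### 2.2 Selective validity

For a fixed $c>0$, the selected set is $\mathcal S=\{j\in[p]:|x_j|>c\}$. A test $\phi$ of $\mathcal H_0:\theta=\theta_0$ is *selectively valid* at level $\alpha$ if
$$\mathbb E_{\theta_0,b}[\phi\mid\mathcal S]\le\alpha\quad\text{for all }b. \tag{1}$$
The test may be randomized, and it may use the discarded variants. Validity given more information, such as the signs of the selected associations, implies (1). Our lower bounds therefore cover those tests too.

### 2.3 The benchmark without screening

Let $k_0=(1+\theta_0^2)^{-1/2}$ and $k_1=\theta_0k_0$. Following Moreira (2003), define
$$S=k_0y-k_1x\sim N(\delta b,\rho),\qquad T=k_0x+k_1y\sim N(\gamma b,\rho),$$
where $\delta=k_0(\theta-\theta_0)$ and $\gamma=k_0(1+\theta\theta_0)$. These vectors are independent, and $x=k_0T-k_1S$.

The LM statistic (Kleibergen, 2002) is $T'\rho^{-1}S/(T'\rho^{-1}T)^{1/2}$. Given $T$, it is normal with unit variance and mean $\delta T'\rho^{-1}b/(T'\rho^{-1}T)^{1/2}$. Since $T'\rho^{-1}b\sim N(\gamma\mu,\mu)$ and $\mathbb E[T'\rho^{-1}T]=\gamma^2\mu+p$, it detects nearby alternatives at distance of order $\sqrt{\mu+p}/\mu$.

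The standardised leading $r$ principal components satisfy Assumption 1 with correlation matrix $I_r$. If they carry the signal, using them as instruments improves the distance to $\sqrt{\mu+r}/\mu$.

When $\theta_0=0$ we have $T=x$, so these LM tests already satisfy (1). Screening therefore has no cost for testing the absence of an effect. Confidence sets also require tests of $\theta_0\ne0$, which are our subject.

### 2.4 Approximate factor model

Only Theorem 1 uses the following assumption.

**Assumption 2** (approximate factor model). *For a fixed $r$, $\rho=\Lambda\Lambda'+\Psi$. The rows of $\Lambda$ are the first $p$ terms of a sequence $\lambda_j\in\mathbb R^r$, and $\Psi$ is the leading $p\times p$ block of an infinite covariance matrix. Moreover: (i) $\inf_j\Psi_{jj}>0$ and $p^{-2}\sum_{j,k\in[p]}|\Psi_{jk}|\to0$; (ii) the empirical distribution of $\lambda_1,\dots,\lambda_p$ converges weakly to a law $H$ that is not concentrated on a union of two hyperplanes through the origin.*

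Part (i) allows weakly dependent idiosyncratic errors, as in Bai and Ng (2002). Part (ii) is what we mean by non-degenerate loadings. It holds whenever $H$ has a density, and for $r=1$ it only excludes a point mass at zero.

## 3 Lower bounds after variant screening

### 3.1 Loss of power in factor models

Our first result also allows randomized screening, $\mathcal S=\{j:|x_j+\omega_j|>c\}$. Here the $\omega_j$ are independent $N(0,\tau^2)$ draws for a fixed $\tau\ge0$.

**Theorem 1** (power bound in factor models). *Let Assumptions 1 and 2 hold, and suppose that $(b-\Lambda a)'\rho^{-1}(b-\Lambda a)\to0$ for a fixed $a\in\mathbb R^r$. Fix $\theta$ and $\theta_0$ with $\theta\theta_0>0$. Then, as $p\to\infty$:*

*(i) both $\mu$ and the concentration parameter of the leading $r$ principal components converge to $\Vert a\Vert^2$;*

*(ii) for any $\tau\ge0$, every sequence of selectively valid tests satisfies*
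$$\limsup_{p\to\infty}\ \mathbb E_{\theta,b}[\phi]\le\alpha+2\exp\Big\{-\Vert a\Vert^2\min\Big(\frac12,\frac{\theta}{\theta_0}\Big)\Big\}. \tag{2}$$

*Part (ii) also holds for tests that are only asymptotically valid, in the sense that $(\mathbb E[\phi\mid\mathcal S]-\alpha)_+\to0$ in probability at the null parameter $(\theta_0,\Lambda a\theta/\theta_0)$.*

For example, take $\Vert a\Vert^2=100$, $\alpha=0.05$ and $\theta>0$. For every null value $\theta_0\in(0,20\theta]$, the limiting power is below $0.064$. A selectively valid confidence set therefore contains each such value with limiting probability above $0.93$. A larger signal only brings the bound closer to $\alpha$.

The condition on $b$ says that the factors carry the signal, which is the case most favourable to factor methods. A fixed $a$ corresponds to the scaling of Patel et al. (2020), where $p$ is proportional to the sample size and the vector of unstandardised associations has bounded norm. The condition excludes a genotyped causal variant with a non-negligible idiosyncratic signal.

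The reason for (2) is that the selected set reveals the factor part of $x$ up to an overall sign. Conditioning on $\mathcal S$ then removes almost all information about the scale of $b$. The outcome data identify only the product $\theta b$. That non-zero thresholds reveal the scale of a signal is familiar from one-bit compressed sensing (Knudson et al., 2016).

### 3.2 A finite-sample lower bound

From here on, $\tau=0$. For $\psi\in(0,1]$ and $\mu>0$, define
$$p_\psi=\frac{p^2}{1+p\sqrt\psi},\qquad \Delta=\frac{\sqrt{\mu+p_\psi}}{\mu}.$$
The quantity $p_\psi$ acts as an effective number of instruments. It is within a factor of two of $\min(p^2,p/\sqrt\psi)$, and it is at least $p/2$.

**Theorem 2** (minimax lower bound). *For $c>0$ and $\epsilon>0$ there is a constant $C_L>0$, depending only on $c$ and $\epsilon$, with the following property. For all $p\ge1$, $\psi\in(0,1/2]$ and $\mu>0$, there are*

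- *a correlation matrix $\rho=\Lambda\Lambda'+\psi I_p$, where $\Lambda$ has two columns, and*
- *a vector $b$ in the column space of $\Lambda$ with $b'\rho^{-1}b=\mu$,*

*such that, under Assumption 1, every selectively valid test of any $\theta_0\neq0$ satisfies*
$$\mathbb E_{\theta,b}[\phi]\le\alpha+\epsilon\qquad\text{whenever}\quad|\theta-\theta_0|\le C_L|\theta_0|\min(1,\Delta).$$

The proof compares two parameter values under which the outcome data have the same law. A larger outcome study therefore cannot help, and neither can knowledge of the direction of $b$.

The form of $p_\psi$ has a simple interpretation. In our example, the $b_j$ are evenly spaced over a bounded interval. Given the factors, only about $p\sqrt\psi$ variants are close enough to the threshold for their selection to be in doubt. Counting the selected variants thus reveals the realised scale of the signal with error about $(1+p\sqrt\psi)^{1/2}/p=p_\psi^{-1/2}$.

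## 4 A test that attains the bound

### 4.1 Construction

Evidence against $\mathcal H_0$ can be measured by how much the null density increases when $S$ is shifted in the direction of $\pm T$. A plain shift moves variants across the threshold, so we bend it near the threshold to keep the selected set unchanged. The resulting density ratio is an e-value (Vovk and Wang, 2021) conditional on $\mathcal S$.

The construction borrows two known devices. One is the splitting of a normal vector into independent parts (Tian and Taylor, 2018; Rasines and Young, 2023). The other is the use of weights that vanish on a boundary, as in score matching (Hyvärinen, 2007).

Suppose that $\rho\succeq\psi I_p$. Changing the sign of $y$ if necessary, take $\theta_0>0$. The test has two tuning constants, $0<\epsilon_0\le\min(1/2,c^2/16)$ and $0<\epsilon_1\le1$. Put
$$v=\epsilon_0\psi,\qquad\sigma=k_1\sqrt v,\qquad\Sigma=\rho-vI_p\succeq\rho/2,\qquad p_v=p^2/(1+p\sqrt v).$$

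*Splitting $S$.* Given the data, draw $u\sim N(\sqrt v\rho^{-1}S,\ I_p-v\rho^{-1})$ and set $F=S-\sqrt v\,u$. A covariance calculation shows that $T$, $F$ and $u$ are independent, with
$$F\sim N(\delta\Sigma\rho^{-1}b,\Sigma),\qquad u\sim N(d,I_p),\qquad d=\delta\sqrt v\rho^{-1}b. \tag{3}$$
Let $f_0$ be the null density of $(F,u)$, which does not involve $b$. We have $x_j=k_0T_j-k_1F_j-\sigma u_j$. Hence $x_j=\pm c$ exactly when $u_j$ equals
$$z_j^\pm=(k_0T_j-k_1F_j\mp c)/\sigma .$$
These two points are at least $8$ apart.

*Boundary corrections.* Let $q(w)=(1-|w|)_+$. For $z\in\mathbb R$, define
$$\eta(w;z)=q(w-z)-\ell(z)\{q(w-z-2)+q(w-z+2)\},$$
where $\ell(z)$ is chosen so that $\mathbb E[\eta(N;z)]=0$. Since $\varphi(w+2)+\varphi(w-2)\ge2e^{-2}\varphi(w)$, we have $0<\ell(z)\le e^2/2<4$. Let $\eta_j=\eta(\cdot\,;z_j^+)+\eta(\cdot\,;z_j^-)$. Then
$$\eta_j(z_j^\pm)=1,\qquad|\eta_j|\le4,\qquad|\eta_j'|\le4,\qquad\int\eta_j\varphi=0, \tag{4}$$
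and $\eta_j$ vanishes at distance more than $3$ from $\{z_j^+,z_j^-\}$.

*The statistic.* Let $t_0=\epsilon_1(T'\rho^{-1}T+p_v)^{-1/2}$, and let $t\in\{t_0,-t_0\}$. Call $j$ *active* if $|tT_j|\le\sqrt v/8$. Put $s_j=tT_j/\sqrt v$ for active $j$, and $s_j=0$ otherwise. Define
$$F^*=F-tT,\qquad u_j^*=u_j+s_j\eta_j(u_j),\qquad x^*=k_0T-k_1F^*-\sigma u^*.$$
With $\mathcal S^*=\{j:|x_j^*|>c\}$, let
$$\mathcal E_t=1\{\mathcal S^*=\mathcal S\}\,\frac{f_0(F^*,u^*)}{f_0(F,u)}\prod_{j=1}^p\{1+s_j\eta_j'(u_j)\}.$$
The *shift test* rejects $\mathcal H_0$ when $\mathcal E_{t_0}+\mathcal E_{-t_0}\ge2/\alpha$. It does not require knowledge of $\mu$, or sampling from a truncated normal distribution.

### 4.2 Validity and power

**Theorem 3** (matching upper bound). *Fix $c>0$, $\theta_0\ne0$, $\alpha,\epsilon\in(0,1)$ and $M\ge1$. There are constants $\epsilon_0$, $\epsilon_1$ and $C_U$, depending only on these quantities, such that the following hold under Assumption 1 for all $p$, all $\psi\in(0,1]$ and all $\rho\succeq\psi I_p$.*

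*(i) The shift test is selectively valid at level $\alpha$.*

*(ii) For every $b\ne0$, its power is at least $1-\epsilon$ at every $\theta$ with*
$$|\theta-\theta_0|\ge C_U\Delta,\qquad|\theta|\le M,\qquad|1+\theta\theta_0|\ge1/M.$$

The last condition holds automatically when $\theta\theta_0\ge0$. It excludes a neighbourhood of $-1/\theta_0$, where $T$ has mean zero and the LM test also loses power.

Theorems 2 and 3 show that, for $\psi\le1/2$ and small $\Delta$, the minimax detectable distance has order $\Delta$. The rate is the same over all matrices $\rho\succeq\psi I_p$ and over two-factor models with the signal in the factor space. Also, $\Delta\to0$ if and only if $\mu/\sqrt{p_\psi}\to\infty$, which is the threshold stated in the introduction.

To screen factors, apply Theorem 3 to the standardised principal components, with $p=r$ and $\psi=1$. Table 1 compares the results.

| Conditioning event | Detectable distance | Tends to zero when |
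|---|---|---|
| None | $\sqrt{\mu+r}/\mu$ | $\mu\gg\sqrt r$ |
| Selected factors | $\sqrt{\mu+r}/\mu$ | $\mu\gg\sqrt r$ |
| Selected variants, $p^{-2}\le\psi\le1/2$ | $\sqrt{\mu+p/\sqrt\psi}\,/\mu$ | $\mu\gg p^{1/2}\psi^{-1/4}$ |
| Selected variants, $\psi\le p^{-2}$ | $(\sqrt\mu+p)/\mu$ | $\mu\gg p$ |

*Table 1. Orders of magnitude for a fixed $\theta_0\ne0$, when the signal lies in the leading $r\ge2$ principal components. The first two rows are attained by the LM and shift tests. The last two rows are minimax rates.*

For fixed $\psi$, the third row equals the usual rate for $p$ unstructured instruments. In the worst case, conditioning on the selected variants therefore cancels the whole benefit of dimension reduction. When $\psi$ is small, it costs more than that.

### 4.3 Example: the scale of the bound in a gene region

Patel et al. (2020) report that 14 principal components account for nearly 98 percent of the variation of 2883 variants in the *HMGCR* region. A model with $p=2883$ and $\psi=0.02$ has $\sqrt{p_\psi}\approx143$, compared with $\sqrt r\approx3.7$. This comparison indicates scale only. We have not optimised the constants, and the correlations in a particular region need not be least favourable.

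## 5 Conclusion

In the model studied here, the choice between screening factors and screening variants decides whether selective inference can measure a causal effect. When the factors carry the signal, screening them costs nothing in rate relative to the LM test. Screening variants can replace $r$ by $p^2/(1+p\sqrt\psi)$, and no selectively valid test avoids this.

The cost comes from requirement (1). An analyst who is content with unconditional validity can ignore the screen and use the factors. One who screens a perturbed vector with noise covariance proportional to $\rho$ can use the splitting method of Rasines and Young (2023). We have not treated estimated correlations, thresholds that grow with $p$, or conditioning only on the set that remains after further pruning. The shift test is designed to establish a rate, and we make no claim that its constants are efficient.

# Supplementary Material

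## A Preparatory lemmata

### A.1 Reweighting a null distribution

**Lemma 1.** *Let $Q\ll P$ be laws on a space that carries the data and possibly latent variables. For any test $\phi$ and any function $w=w(\mathcal S)\ge0$,*
$$\mathbb E_Q[\phi]\le\alpha+\mathbb E_P\big[w\,(\mathbb E_P[\phi\mid\mathcal S]-\alpha)_+\big]+\mathbb E_P\Big|w-\frac{dQ}{dP}\Big|.$$

*Proof.* Write $\mathbb E_Q[\phi-\alpha]=\mathbb E_P[(\phi-\alpha)w]+\mathbb E_P[(\phi-\alpha)(dQ/dP-w)]$. Condition on $\mathcal S$ in the first term, and use $|\phi-\alpha|\le1$ in the second. $\square$

In both lower bounds we put $\kappa=\theta/\theta_0$. We take $Q$ to have parameter $(\theta,b)$ and $P$ to have the null parameter $(\theta_0,\kappa b)$. The vector $y$ then has the same law under $P$ and $Q$.

### A.2 Variants near the threshold

In the setting of Section 4.1, let $D_j=\big||x_j|-c\big|$ and $\xi=u-d$.

**Lemma 2.** *Let $M\ge1$, $|\theta|\le M$ and $0<h\le1/(4M)$. There is a constant $C$, depending only on $c$ and $M$, such that for all $b$ and $j$,*
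$$\mathbb E\big[(1+T_j^2)\,e^{2|\xi_j|}\,1\{D_j\le h(1+|T_j|)\}\big]\le Ch.$$

*Proof.* Write $x_j=b_j+N_1$ and $y_j=\theta b_j+N_2$. Since $\mathrm{Cov}(\xi_j,S_j)=\sqrt v$ and $\mathrm{Cov}(\xi_j,T_j)=0$, we have
$$\xi_j=\sqrt v(k_0N_2-k_1N_1)+\sqrt{1-v}\,N_3,$$
where $N_1,N_2,N_3$ are independent standard normal variables. Hence $\mathbb E[e^{2|\xi_j|}\mid N_1,N_2]\le Ce^{2|N_1|+2|N_2|}$.

We have $|T_j|\le|x_j|+|y_j|\le D_j+c+|y_j|$. The event in the lemma therefore implies
$$D_j\le\varrho:=2h(1+c+|y_j|)\le1+c+|b_j|/2+|N_2|.$$
Given $N_2$, this confines $N_1$ to a set of Lebesgue measure at most $4\varrho$. On that set, $|b_j|\le c+\varrho+|N_1|$, so $|b_j|\le2(1+2c+|N_1|+|N_2|)$. It follows that
$$\varrho(1+T_j^2)\le Ch(1+|N_1|+|N_2|)^3\le Che^{|N_1|+|N_2|}.$$
The expectation given $N_2$ is thus at most $Che^{3|N_2|}\sup_ze^{3|z|}\varphi(z)$. Integrating over $N_2$ completes the proof. $\square$

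## B Proof of Theorem 1: power bound in factor models

*Part (i).* By Assumption 2(ii), $\Lambda'\Lambda/p$ has a positive definite limit. The operator norm of $\Psi$ is at most $(\sum_{j,k}|\Psi_{jk}|)^{1/2}=o(p)$, because $|\Psi_{jk}|\le1$.

Let $V$ contain $r$ leading orthonormal eigenvectors of $\rho$, and let $A=V'\Lambda/\sqrt p$. Then $V'\rho V/p=AA'+o(1)$. The eigenvalues of the left side are bounded away from zero, since $\rho\succeq\Lambda\Lambda'$. Thus $A$ and $A^{-1}$ are eventually bounded, and
$$I_r\succeq\Lambda'\rho^{-1}\Lambda\succeq\Lambda'V(V'\rho V)^{-1}V'\Lambda=A'\{AA'+o(1)\}^{-1}A\to I_r .$$
This proves (i) for $b=\Lambda a$. The general case follows from the triangle inequality.

*Part (ii).* The total variation distance between the laws with parameters $(\theta,b)$ and $(\theta,\Lambda a)$ tends to zero. We may therefore take $b=\Lambda a$.

Realise all the experiments on one space by writing $x_j=\lambda_j'f+e_j$ for $j\ge1$. Here $(e_j)$ is a centred normal sequence with covariance $\Psi$, and $f$, $(e_j)$, $(y_j)$ and $(\omega_j)$ are independent. Let $f\sim N(a,I_r)$ under $Q$ and $f\sim N(\kappa a,I_r)$ under $P$, with densities $\pi_Q$ and $\pi_P$. Then $dQ/dP=\pi_Q(f)/\pi_P(f)$.

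We first show that the selection indicators determine $ff'$. Given $f$, variant $j$ is selected with probability $\Pi(\lambda_j,f)$, where
$$\Pi(\lambda,f)=\mathbb P\big(|\lambda'f+(1-\Vert\lambda\Vert^2+\tau^2)^{1/2}N|>c\big).$$
The loadings lie in a closed ball of radius less than one. On that ball, $\Pi$ is continuous, and for each $\lambda$ it is a strictly increasing function of $|\lambda'f|$.

Gebelein's (1941) inequality states that square-integrable functions of two jointly normal variables have correlation at most that of the variables, in absolute value. Hence, for $j\ne k$, the conditional covariance of the $j$-th and $k$-th selection indicators is at most $|\Psi_{jk}|/\inf_i\Psi_{ii}$. By Assumption 2 and Chebyshev's inequality, for every monomial $g$,
$$\frac1p\sum_{j\in\mathcal S}g(\lambda_j)\ \to\ M_g(f):=\int g(\lambda)\Pi(\lambda,f)\,dH(\lambda)\quad\text{in $P$-probability}.$$

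Suppose that $M_g(f)=M_g(\tilde f)$ for all $g$. Polynomials are dense in $L^2(H)$, so $|\lambda'f|=|\lambda'\tilde f|$ for $H$-almost every $\lambda$. Almost every $\lambda$ is then orthogonal to $f-\tilde f$ or to $f+\tilde f$, and Assumption 2(ii) gives $\tilde f=\pm f$.

The map $ff'\mapsto(M_g(f))_g$ is therefore a continuous injection on a $\sigma$-compact set, and it has a Borel inverse. Thus $ff'$ is almost surely a measurable function of the infinite sequence of selection indicators.

Now let
$$w_\infty=\frac{\pi_Q(f)+\pi_Q(-f)}{\pi_P(f)+\pi_P(-f)},\qquad w_p=\mathbb E_P[w_\infty\mid\mathcal S].$$
The variable $w_\infty$ is a function of $ff'$, and $\mathbb E_P[w_\infty]=1$. The $\sigma$-fields generated by $\mathcal S$ increase with $p$. By martingale convergence, $(w_p)$ is uniformly integrable and converges to $w_\infty$ in $L^1(P)$.

Apply Lemma 1 with $w=w_p$. Its middle term tends to zero under either validity condition. With $\mathrm{expit}(z)=(1+e^{-z})^{-1}$, its last term converges to
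$$\int|w_\infty\pi_P-\pi_Q|=2\,\mathbb E_Q\big|\mathrm{expit}(2\kappa a'f)-\mathrm{expit}(2a'f)\big|\le2\,\mathbb E_Q\big[e^{-2\min(1,\kappa)|a'f|}\big].$$
Put $k=\min(1,2\kappa)$. The right side is at most
$$2\,\mathbb E_Q[e^{-ka'f}]=2e^{-(k-k^2/2)\Vert a\Vert^2}\le2e^{-k\Vert a\Vert^2/2},$$
which proves (2). $\square$

## C Proof of Theorem 2: minimax lower bound

We have $|\kappa-1|\le C_L\min(1,\Delta)$. We choose constants $G_0,G_1,G,B,n_0,C_L$ in that order, each depending only on $c$, $\epsilon$ and its predecessors. The positive constants $C,C_1,C_2,C_3$ do not depend on $n_0$ or $C_L$.

Suppose first that $\mu\le n_0$ or $\mu\ge p_\psi$. Take $\lambda_j=(\sqrt{1-\psi},0)'$ for all $j$, and a constant vector $b$ with concentration parameter $\mu$. The total variation distance between $P$ and $Q$ is at most
$$|\kappa-1|\sqrt\mu\le C_L\max(\sqrt{n_0},\sqrt2).$$
This is at most $\epsilon$ for small $C_L$, which proves the claim in this case. From now on, $n_0<\mu<p_\psi$, and so $p>\sqrt{n_0}$.

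### C.1 The example

Let $B\ge3$, and let $b_j=B(2j-p-1)/p$ be the midpoints of $p$ equal subintervals of $[-B,B]$. For $p\ge2$ we have $\Vert b\Vert^2\ge2p$, so
$$\psi/\Vert b\Vert^2\le1/(2p_\psi)<1/(2\mu).$$
Define $\nu\in[\mu,2\mu]$ by $1/\nu=1/\mu-\psi/\Vert b\Vert^2$. Taking $n_0\ge4B^2$, put
$$\lambda_j=(b_j/\sqrt\nu,\ l_j)',\qquad l_j=(1-\psi-b_j^2/\nu)^{1/2}\ge1/2 .$$
Then $\rho=\Lambda\Lambda'+\psi I_p$ has unit diagonal. By symmetry, the columns of $\Lambda$ are orthogonal. Hence $b$ is an eigenvector of $\rho$ with eigenvalue $\Vert b\Vert^2/\nu+\psi=\Vert b\Vert^2/\mu$, and $b'\rho^{-1}b=\mu$.

Represent the exposure data as
$$x_j=b_jR+l_jg+\sqrt\psi\,e_j,$$
where $R,g,e_1,\dots,e_p$ are independent, and $g$ and the $e_j$ are standard normal. Let $R\sim N(1,1/\nu)$ under $Q$ and $R\sim N(\kappa,1/\nu)$ under $P$. With $L=\nu(\kappa-1)$ and $\Gamma=\min(\nu,\sqrt{p_\psi})\le p$,
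$$\frac{dP}{dQ}=\exp\Big\{L\Big(R-\frac{1+\kappa}2\Big)\Big\},\qquad|L|\le3C_L\Gamma. \tag{S.1}$$

Let $h=\sqrt{1-\psi}\,g$, $\vartheta=(R,h)$ and $\mathcal K=[1/2,3/2]\times[-G,G]$. We will use
$$|l_jg-h|\le2B^2|h|/\nu\le|h|/2. \tag{S.2}$$

Choose $G_0$ with $\mathbb P(|N|>G_0)\le\epsilon/2$, and put $G_1=2(G_0+c+1)$. Then choose $G\ge G_0$ such that
$$3G_1\,\mathbb P(|N|\ge G/2-3G_1/2-c)\le c/4. \tag{S.3}$$

### C.2 Estimating $R$ from the selected set

Let $\chi(z)=\mathbb P(|z+\sqrt\psi N|\le c)$. For $k=0,1$, define
$$\hat m_k=\frac{2B}p\sum_{j\notin\mathcal S}b_j^k,\qquad m_k(\vartheta)=\int_{-B}^B\beta^k\chi(\beta R+h)\,d\beta .$$

*Identification.* Integrating over $\mathbb R$ instead gives $m^\infty(\vartheta)=(2c/R,\,-2ch/R^2)$, whatever the value of $\psi$. The inverse map $(m_0,m_1)\mapsto(2c/m_0,\,-2cm_1/m_0^2)$ is Lipschitz on $m^\infty(\mathcal K)$. So, for some $C_1$ depending only on $c$ and $G$,
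$$\Vert m^\infty(\vartheta)-m^\infty(\tilde\vartheta)\Vert\ge2C_1\Vert\vartheta-\tilde\vartheta\Vert\quad\text{on }\mathcal K.$$

For $|z|\ge c+1$, we have $|\chi'(z)|\le\psi^{-1/2}\varphi\{(|z|-c)/\sqrt\psi\}\le\varphi(|z|-c)$. The derivatives of $m^\infty-m$ therefore tend to zero as $B\to\infty$, uniformly over $\mathcal K$ and $\psi$. Fix $B\ge\max(3,G_1)$ so that $m^\infty-m$ is $C_1$-Lipschitz on $\mathcal K$.

Let $(\hat R,\hat h)$ minimise $\Vert m(\cdot)-\hat m\Vert$ over $\mathcal K$. This estimator is a function of $\mathcal S$, and
$$|\hat R-R|\le(2/C_1)\Vert\hat m-m(\vartheta)\Vert\quad\text{for }\vartheta\in\mathcal K. \tag{S.4}$$

*Bias.* Fix $\vartheta\in\mathcal K$. To compute $\mathbb E[\hat m_k\mid\vartheta]$, we may replace all the $e_j$ by one common variable $e$. For each value of $e$, (S.2) shows that replacing $l_jg$ by $h$ changes at most $C(1+p/\nu)$ indicators. What remains is a Riemann sum of $\beta^k$ over an interval, with error at most $C/p$. Hence
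$$|\mathbb E[\hat m_k\mid\vartheta]-m_k(\vartheta)|\le C(1/p+1/\nu)\le2C/\Gamma. \tag{S.5}$$

*Fluctuations.* For $\vartheta\in\mathcal K$ and large $n_0$, the function $\beta\mapsto\beta R+g(1-\psi-\beta^2/\nu)^{1/2}$ has derivative at least $1/4$ on $[-B,B]$. The conditional means $b_jR+l_jg$ are thus spaced at least $B/(2p)$ apart.

If such a mean is at distance $z$ from $\{c,-c\}$, the selection indicator has conditional variance at most $\mathbb P(\sqrt\psi|N|\ge z)$. These variances sum to at most $C(1+p\sqrt\psi)$. Therefore $\mathrm{Var}(\hat m_k\mid\vartheta)\le C/p_\psi$.

Given $\vartheta$, the centred summands of $\hat m_k$ are independent and bounded by $2B^2/p$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\big[e^{s(\hat m_k-\mathbb E[\hat m_k\mid\vartheta])}\mid\vartheta\big]\le e^{Cs^2/p_\psi}\qquad\text{for }|s|\le p/(2B^2).$$
Combining this with (S.4), (S.5) and the Cauchy–Schwarz inequality gives $\mathbb E[e^{C_2\Gamma|\hat R-R|}\mid\vartheta]\le C$ for a small $C_2$.

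Put $W=|L||\hat R-R|$. By (S.1) and the inequality $e^{sz}-1\le s(e^z-1)$ for $s\in[0,1]$, if $3C_L\le C_2$ then
$$\mathbb E[e^W-1\mid\vartheta]\le C\,C_L\quad\text{for }\vartheta\in\mathcal K. \tag{S.6}$$

### C.3 Excluding large values of $h$

Let $J=\{j:|b_j|\le G_1\}$, and define
$$U=(2B/p)\,|J\setminus\mathcal S|,\qquad\mathcal A=\{U\ge c/2\}.$$
For large $n_0$, $(2B/p)|J|\le3G_1$. Suppose that $|R-1|\le1/2$.

If $|h|\le G_0$ and $|e|\le1$, the set $\{\beta:|\beta R+h+\sqrt\psi e|\le c\}$ is an interval of length at least $4c/3$ inside $[-G_1,G_1]$. Also $\mathbb P(|N|\le1)\ge2/3$. For large $n_0$, the argument for (S.5) then gives
$$\mathbb E[U\mid\vartheta]\ge8c/9-C(1/p+1/\nu)\ge3c/4.$$
If instead $|h|>G$, then (S.2) and (S.3) give $\mathbb E[U\mid\vartheta]\le c/4$.

By Hoeffding's inequality, with $C_3=c^2/(32B^2)$,
$$Q(\mathcal A^c\mid\vartheta)\le e^{-C_3p}\ \text{ if }|h|\le G_0,\qquad Q(\mathcal A\mid\vartheta)\le e^{-C_3p}\ \text{ if }|h|>G. \tag{S.7}$$

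### C.4 Completing the proof

Apply Lemma 1 with $w=1_{\mathcal A}\exp[-L\{\hat R-(1+\kappa)/2\}]$. By (S.1),
$$\mathbb E_Q[\phi]-\alpha\le\mathbb E_Q\big|1_{\mathcal A}e^{L(R-\hat R)}-1\big|\le Q(\mathcal A^c)+\mathbb E_Q[1_{\mathcal A}(e^W-1)].$$
By Chebyshev's inequality and (S.7), $Q(\mathcal A^c)\le4/\nu+\epsilon/2+e^{-C_3p}$.

Take $C_L\le\min(C_2/3,\,C_3/6,\,1/48)$, and split the last expectation into three parts.

- On $\{\vartheta\in\mathcal K\}$, the contribution is at most $C\,C_L$, by (S.6).
- On $\{|R-1|\le1/2,\ |h|>G\}$, we have $W\le|L|\le C_3p/2$. By (S.7), the contribution is at most $e^{-C_3p/2}$.
- On $\{|R-1|>1/2\}$, we have $|\hat R-R|\le4(R-1)^2$, so $W\le\nu(R-1)^2/4$. The contribution is at most $\mathbb E[e^{N^2/4}1\{|N|>\sqrt\nu/2\}]$.

Recall that $\nu>n_0$ and $p>\sqrt{n_0}$. Choosing $n_0$ large and then $C_L$ small makes the total at most $\epsilon$. $\square$

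## D Proof of Theorem 3: matching upper bound

### D.1 Validity

Condition on $T$, which fixes $t$ and the $s_j$. Under $\mathcal H_0$, the pair $(F,u)$ has density $f_0$. For fixed $F$, each map $u_j\mapsto u_j^*$ is an increasing piecewise linear bijection of $\mathbb R$, because $|s_j\eta_j'|\le1/2$.

For any $J\subseteq[p]$, substitute $u^*$ for $u$ and then $F^*$ for $F$ to obtain
$$\mathbb E[\mathcal E_t1\{\mathcal S=J\}\mid T]\le\iint1\{\mathcal S^*=J\}f_0(F^*,u^*)\,du^*dF^*=\mathbb P(\mathcal S=J\mid T).$$
The last equality holds because $\mathcal S^*$ is the same function of $(T,F^*,u^*)$ as $\mathcal S$ is of $(T,F,u)$. Thus $\mathbb E[\mathcal E_t\mid\mathcal S]\le1$ for both values of $t$, and Markov's inequality proves (i).

For (ii), let $t$ have the sign of $\gamma\delta$. Below, $C$ may depend on $c,\theta_0,M$ and $\epsilon$, but not on $\epsilon_0,\epsilon_1$ or $C_U$. The conditions on $\theta$ give $1/C\le|\gamma|\le C$ and $|\delta|\le C|\gamma|$.

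Put $\bar t=\epsilon_1/\sqrt{p_v}$, so that $|t|\le\bar t\le\sqrt2\epsilon_1$. Take $\epsilon_0$ and $\epsilon_1$ small enough that $3\sqrt v$ and $\bar t$ are at most $1/(4M)$. The definition of $p_v$ gives
$$p\bar t\le\sqrt2\,\epsilon_1\ \text{ if }p\sqrt v\le1,\qquad p\bar t^{\,2}/\sqrt v\le2\epsilon_1^2\ \text{ if }p\sqrt v>1. \tag{S.8}$$
On the event $\{\mathcal S^*=\mathcal S\}$,
$$\log\mathcal E_t=tT'\Sigma^{-1}F-\tfrac12t^2T'\Sigma^{-1}T+\sum_j\mathcal R_j, \tag{S.9}$$
where
$$\mathcal R_j=\log\{1+s_j\eta_j'(u_j)\}-s_ju_j\eta_j(u_j)-\tfrac12s_j^2\eta_j(u_j)^2.$$

### D.2 The selected set is usually preserved

For active $j$, we have $x_j^*=x_j+\sigma s_j\{1-\eta_j(u_j)\}$. Both $x_j$ and $x_j^*$ are strictly decreasing in $u_j$, and by (4) they agree at $u_j=z_j^\pm$. An active variant therefore never changes status.

An inactive variant has $x_j^*=x_j+k_1tT_j$. It can change status only if $D_j\le\bar t|T_j|$ and $8\bar t|T_j|/\sqrt v>1$. By Lemma 2, this has probability at most $C\bar t\min(1,\bar t/\sqrt v)$.

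Summing over $j$ and using (S.8) gives $\mathbb P(\mathcal S^*\ne\mathcal S)\le C\epsilon_1$. Fix $\epsilon_1$ so that this is at most $\epsilon/3$.

### D.3 The boundary terms

Condition on $\mathcal G=\sigma(F,T)$. This fixes the $s_j$ and the functions $\eta_j$, and leaves the $u_j=d_j+\xi_j$ independent. Let
$$I_j=1\{D_j\le3\sqrt v\},\qquad\zeta_j=\mathbb E[e^{2|\xi_j|}I_j\mid\mathcal G].$$
Both $\eta_j(u_j)$ and $\eta_j'(u_j)$ vanish when $I_j=0$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathcal R_j\ge A_j-Cs_j^2I_j,\qquad A_j=s_j\{\eta_j'(u_j)-\xi_j\eta_j(u_j)\}-s_jd_j\eta_j(u_j).$$
The term in braces has conditional mean zero, by Gaussian integration by parts. For the other term, we claim that
$$\big|\mathbb E[\eta_j(u_j)\mid\mathcal G]\big|\le C|d_j|\zeta_j. \tag{S.10}$$
This is immediate if $|d_j|>1$. If $|d_j|\le1$, the last property in (4) can be written as $\mathbb E[\eta_j(u_j)e^{-d_j\xi_j-d_j^2/2}\mid\mathcal G]=0$. Then (S.10) follows from $|1-e^{-d_j\xi_j-d_j^2/2}|\le C|d_j|e^{2|\xi_j|}$.

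Since $|s_j|\le1$, we obtain
$$\big|\mathbb E[A_j\mid\mathcal G]\big|\le C|s_j|d_j^2\zeta_j,\qquad\mathrm{Var}(A_j\mid\mathcal G)\le C(s_j^2+|s_j|d_j^2)\zeta_j .$$
Let $\Xi=\sum_j(s_j^2+|s_j|d_j^2)\zeta_j$. By conditional independence,
$$\mathbb E\Big[\Big(-\sum_j\mathcal R_j\Big)_+\Bigm|\mathcal G\Big]\le C(\Xi+\Xi^{1/2})\le C(1+\Xi). \tag{S.11}$$

Next, $\Xi\le\Xi_1+|t|\,\Xi_2$, where
$$\Xi_1=\sum_j\min(1,\bar t^{\,2}T_j^2/v)\,\zeta_j,\qquad\Xi_2=v^{-1/2}\sum_jd_j^2|T_j|\zeta_j .$$
Lemma 2 with $h=3\sqrt v$ gives $\mathbb E[(1+T_j^2)\zeta_j]\le C\sqrt v$. Using (S.8), (3) and $\rho\succeq\psi I_p$,
$$\mathbb E[\Xi_1]\le Cp\sqrt v\min(1,\bar t^{\,2}/v)\le C,\qquad\mathbb E[\Xi_2]\le C\Vert d\Vert^2\le C\epsilon_0\delta^2\mu .$$

Apply Markov's inequality to $\Xi_1$, to $\Xi_2$, and conditionally to (S.11). With probability at least $1-\epsilon/3$, we have $\sum_j\mathcal R_j\ge-C(1+\epsilon_0|t|\delta^2\mu)$. Because $|\delta|\le C|\gamma|$, we can fix $\epsilon_0$ so that on this event
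$$\sum_j\mathcal R_j\ge-C-|t\gamma\delta|\mu/4. \tag{S.12}$$

### D.4 The leading term

We have $t^2T'\Sigma^{-1}T\le2$, since $\Sigma\succeq\rho/2$. By (3), given $T$, the variable $tT'\Sigma^{-1}F$ is normal with mean $t\delta\,T'\rho^{-1}b$ and variance at most $2$.

Recall that $T'\rho^{-1}b\sim N(\gamma\mu,\mu)$. Since $\Delta\ge\mu^{-1/2}$, the conditions on $\theta$ force $\sqrt\mu\ge C_U/(M+|\theta_0|)$. Moreover, $\mathbb E[T'\rho^{-1}T]\le C(\mu+p_\psi)$ and $p_v\le p_\psi/\sqrt{\epsilon_0}$.

For large $C_U$, Chebyshev's and Markov's inequalities now show that, with probability at least $1-\epsilon/3$,
$$tT'\Sigma^{-1}F-\tfrac12t^2T'\Sigma^{-1}T\ge\frac{|t\gamma\delta|\mu}2-C\qquad\text{and}\qquad|t|\ge\frac{\epsilon_1\epsilon_0^{1/4}}{C\sqrt{\mu+p_\psi}} .$$
Combine this with Section D.2, (S.9) and (S.12). With probability at least $1-\epsilon$,
$$\log\mathcal E_t\ge\frac{|t\gamma\delta|\mu}4-C\ge\frac{\epsilon_1\epsilon_0^{1/4}}{C}\cdot\frac{|\theta-\theta_0|}{\Delta}-C.$$
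The right side exceeds $\log(2/\alpha)$ when $|\theta-\theta_0|\ge C_U\Delta$ and $C_U$ is large enough. This proves (ii). $\square$
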